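# A 149/148 lower bound for approximating subcubic 2EC unless NP = RP, using matching cuts and obliged edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boyd, Fu and Sun gave a 5/4-approximation algorithm for the minimum size 2-edge-connected spanning subgraph problem (henceforth 2EC) on subcubic bridgeless graphs. In this paper we ask how far this ratio can be lowered. We show that no polynomial-time algorithm has a constant ratio below 149/148 unless NP = RP, or below 362/361 unless P = NP. The best previous bound we know of is 1573/1572, unless P = NP. Under the same assumptions we obtain explicit bounds for cubic bridgeless graphs, for cubic 3-edge-connected graphs, and for the problem with obliged edges. The proofs combine parity gadgets on five and six nodes with a count of the matching cuts of a random cubic graph.

*Keywords:* minimum 2-edge-connected subgraph problem, hardness of approximation, obliged edges, subcubic graphs

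## 1. Introduction

For a 2-edge-connected (or *bridgeless*) graph $G$, the problem $2EC(G)$ asks for a 2-edge-connected spanning subgraph with as few edges as possible. In the problem $2EC(G,\Omega)$, the subgraph must also contain a given set $\Omega$ of *obliged edges*. Boyd, Fu and Sun [1] obtained a $\frac54$-approximation for subcubic graphs by reducing to $2EC(G,\Omega)$ on cubic 3-edge-connected graphs.

In this paper we follow that route in the opposite direction to obtain lower bounds. In Section 2 we construct hard systems of equations in which every variable occurs four times. In Section 3 we encode such a system as an instance of $2EC(G,\Omega)$, with $G$ cubic and 3-edge-connected. In Section 4 we remove the obliged edges and prove the bounds of Table 1. These bounds remain well below the known approximation ratios, and we do not claim that they are tight.

**Table 1.** No polynomial-time algorithm has a constant ratio smaller than the entry shown.

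| Problem and graph class | [2], unless P = NP | Here, unless P = NP | Here, unless NP = RP |
|---|---|---|---|
| $2EC(G)$, subcubic bridgeless | 1573/1572 | 362/361 | 149/148 |
| $2EC(G)$, cubic bridgeless | 2581/2580 | 623/622 | 248/247 |
| $2EC(G)$, cubic 3-edge-connected | – | 1145/1144 | 445/444 |
| $2EC(G,\Omega)$, cubic 3-edge-connected, $\Omega$ a matching | – | 275/274 | 116/115 |

### 1.1. Literature review

For general graphs, the ratio $\frac43$ of Sebő and Vygen [3] has been improved several times, recently to below $\frac54$ [4] and then to $\frac{59}{48}+\varepsilon$ [5]. For cubic 3-edge-connected graphs on $n$ nodes, Boyd, Iwata and Takazawa [6] gave a $\frac65$-approximation, and Legault [7] showed that $\frac76n$ edges suffice.

Less is known about lower bounds. Fernandes [8] proved that the problem is MAX SNP-hard. Csaba, Karpinski and Krysta [2] proved this for subcubic and cubic graphs, with the constants in Table 1. We know of no later improvement, and of no explicit bound for cubic 3-edge-connected graphs. The closest related work is by Karpinski and Schmied [9], who obtained 673/672 for subcubic (1,2)-TSP and 685/684 for subcubic graph TSP.

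Several of our ingredients come from earlier work. As in [9], we start from Håstad's theorem [10], and our deterministic reduction uses the wheel amplifiers of Berman and Karpinski [11]. Our variable gadget is the diamond of Papadimitriou and Steiglitz [12], and our way of forcing an edge in a 3-edge-connected graph goes back to Tutte [13]. Randomized degree reduction was used by Trevisan [14]. Counting only locally optimal cuts is a known technique for the bisection width of random cubic graphs (see [15]).

Our improvement has two sources. First, a three-variable equation costs five or six nodes and at most one obliged edge, compared with 96 nodes in the subcubic (1,2)-TSP construction of [9]. Second, our randomized reduction needs only one variable gadget for each occurrence of a variable.

### 1.2. Notation and background

We write $\delta(S)$ for the set of edges with exactly one end in $S$. The optimal values of the two problems are $OPT(G)$ and $OPT(G,\Omega)$. Constants in $O(\cdot)$ are absolute, while those in $O_g(\cdot)$ may depend on $g$.

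Let $\eta(t)=-t\ln t-(1-t)\ln(1-t)$. We use the standard bounds
$$\frac{e^{a\eta(k/a)}}{a+1}\le\binom ak\le e^{a\eta(k/a)}. \tag{1}$$

Variables take values in $\{1,-1\}$. We use the next two results in the form stated in [9, Theorems 6 and 7].

**Theorem 1** ([10]). *For every $\varepsilon\in(0,\frac14)$ there is a constant $d$ with the following property. Given $m$ equations $xx'x''=b$, each on three distinct variables and with every variable in at most $d$ equations, it is NP-hard to distinguish between:*

*(Yes) some assignment violates at most $\varepsilon m$ equations;*

*(No) every assignment violates at least $(\frac12-\varepsilon)m$ equations.*

We call such an instance a *source*. For a function $f$ on its variables and an equation $e$, let $f_e$ be the product of the three values of $f$ in $e$. In the No case,
$$\sum_e b_ef_e\le2\varepsilon m\quad\text{for every } f \text{ with values in } [-1,1]. \tag{2}$$
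Indeed, the sum is multilinear in $f$, so it attains its maximum at a $\pm1$ assignment.

A *wheel* is a cycle on the nodes $1,\dots,14k$, together with a perfect matching on the nodes not divisible by 7. The other $2k$ nodes are its *contacts*.

**Theorem 2** ([11]). *Choose the matching uniformly at random. With probability tending to 1 as $k\to\infty$, every node set $S$ containing at most half of the contacts contains at most $|\delta(S)|$ contacts.*

### 1.3. Systems with four occurrences per variable

A *system* $I$ consists of *equalities* $x=x'$ and *parity equations* $xx'x''=b$, with exactly four occurrences of each variable. An equality $x=x$ is allowed, and counts as two occurrences. We write $N$ for the number of variables, $M$ for the number of parity equations, and $\operatorname{unsat}(I)$ for the least number of equations of both kinds violated by an assignment.

The multigraph $\Gamma(I)$ has a node for each variable and each parity equation. It has an edge for each equality and for each occurrence in a parity equation. Loops and pairs of parallel edges count as cycles. We call $I$ *$g$-sparse* if $M\ge2g\cdot5^{g+1}$ and $\Gamma(I)$ has at most $M/g$ cycles of length at most $g$.

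## 2. Using matching cuts to obtain hard systems

In this section we turn a source into a $g$-sparse system, first at random and then deterministically. We begin with two estimates. Fix
$$\lambda=\frac7{25},\qquad\gamma=\frac{11}{144}.$$
For $y\ge0$, let $s\ge0$ solve $s(1+2s)=y$, and put $B(y)=3\ln(1+2s)-\ln(1+3s)$.

**Lemma 1.** *For $0\le q<1$ and $p=1-q$,*
$$B(\lambda q/p)+\ln p\le-\frac q9-\frac{7q^2}{18}.$$

*Proof.* Let $\Delta(q)$ be the left side minus the right side. With $s$ corresponding to $y=\lambda q/p$, put $r=5s$ and $W=7+5r+2r^2$. Then $r$ increases with $q$, $p=7/W$, and $B'(y)=75/((5+2r)(5+3r))$. Hence
$$\begin{aligned}\Delta'(q)&=\frac{7+40r+16r^2}{9W}-\frac{(4+10r)W}{7(5+2r)(5+3r)}\\[2pt]&=\frac{(1-r)(360r^4+1632r^3+2642r^2+756r-539)}{63W(5+2r)(5+3r)}.\end{aligned}$$
The quartic is increasing for $r\ge0$ and has a root in $(0,1)$. Thus $\Delta$ first decreases, then increases until $r=1$, where $q=\frac12$, and then decreases. The result follows because $\Delta(0)=0$ and
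$$\Delta(\tfrac12)=\tfrac{11}{72}-\ln\tfrac{400}{343}<0.1528-0.1537<0.\qquad\square$$

A *random cubic multigraph* on an even number $\nu$ of nodes is obtained by giving each node three half-edges and pairing the half-edges uniformly at random. For a node set $S$, let $X_S=\lambda^{|\delta(S)|}$ if $\delta(S)$ is a matching, and $X_S=0$ otherwise.

**Lemma 2.** *For a fixed set $S$ of $p\nu$ nodes and $q=1-p$,*
$$\mathbb E X_S\le(\nu+1)^{O(1)}\,p^{p\nu}q^{q\nu}\,e^{-4\gamma pq\nu}.$$

*Proof.* The cases $p=0$ and $p=1$ are trivial, with $0^0=1$. Otherwise let $a=p\nu$ and $a'=q\nu$, and let $\pi_k$ be the probability that $\delta(S)$ is a matching of size $k$. If $\pi_k\ne0$, then
$$\pi_k=\binom ak\binom{a'}k9^k\,k!\,\frac{(3a-k-1)!!\,(3a'-k-1)!!}{(3\nu-1)!!}.$$
For even $j$ we have $((j-1)!!)^2\le j!\le(j+1)((j-1)!!)^2$. Writing $R(a,y)=(9y)^k\binom ak^2/\binom{3a}k$, we obtain
$$(\lambda^k\pi_k)^2\le(3\nu+1)\,\frac{R(a,\lambda q/p)\,R(a',\lambda p/q)}{\binom{3\nu}{3a}}. \tag{3}$$

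By (1), $R(a,y)\le(3a+1)e^{a\psi(k/a)}$, where $\psi(t)=2\eta(t)-3\eta(t/3)+t\ln(9y)$. The derivative
$$\psi'(t)=\ln\frac{9y(1-t)^2}{t(3-t)}$$
decreases on $(0,1)$ and vanishes at $t=3s/(1+3s)$. At that point
$$\psi(t)=\psi(t)-t\psi'(t)=3\ln(1-t/3)-2\ln(1-t)=B(y).$$
Thus $R(a,y)\le(3a+1)e^{aB(y)}$.

Applying Lemma 1 twice, the second time with $p$ and $q$ exchanged, gives
$$pB(\lambda q/p)+qB(\lambda p/q)\le\eta(p)-pq\left(\tfrac29+\tfrac7{18}\right)=\eta(p)-8\gamma pq.$$
So by (1), the right side of (3) is at most $(\nu+1)^{O(1)}e^{-2\nu\eta(p)-8\gamma pq\nu}$. Taking square roots and summing over $k$ completes the proof. □

**Theorem 3.** *Fix $g$ and $0<\varepsilon\le\min(1/g,10^{-4})$. A source can be transformed in randomized polynomial time into a system $I$ with $N=3M$ such that the following holds with probability at least $\frac23$. The system is $g$-sparse, $\operatorname{unsat}(I)\le M/g$ in the Yes case, and $\operatorname{unsat}(I)\ge0.41M$ in the No case.*

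*Proof.* Let $L$ be a large even constant. Repeat each source equation $L$ times, so that $M=Lm$, and give every occurrence its own new variable. If a source variable $x$ was in $d_x$ equations, it now has $\nu_x=Ld_x$ copies. Join these by equalities along a random cubic multigraph, independently for each $x$. In the Yes case, copying the source assignment gives $\operatorname{unsat}(I)\le\varepsilon M$.

We first count short cycles. The graph $\Gamma(I)$ consists of $M$ disjoint stars, each with nine half-edges, and the random pairs. A cycle of length at most $g$ uses $j$ pairs, where $1\le j\le g$. There are $9M$ choices for its first half-edge. For each pair but the last, there are at most $3\nu_x$ possible partners, each of conditional probability at most $1/(3\nu_x-2g)$, and then at most nine choices for the next half-edge. The last pair returns to the first star with probability at most $9/(3L-2g)$. The expected number of short cycles is therefore $O_g(M/L)$. For large $L$, the system is $g$-sparse with probability at least $\frac56$.

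Now consider the No case. Among the optimal assignments for $I$, choose one that violates the fewest equalities. The violated equalities form a matching. Otherwise some variable is in two of them, and flipping it lowers their number by at least one while violating at most one more parity equation.

For an assignment $\sigma$, let $v(\sigma)$ be the number of violated parity equations, and let $S_x(\sigma)$ be the set of copies of $x$ with value 1. By the previous paragraph,
$$\lambda^{\operatorname{unsat}(I)}\le Y:=\sum_\sigma\lambda^{v(\sigma)}\prod_xX_{S_x(\sigma)}. \tag{4}$$

Group the assignments by the fractions $p_x=|S_x(\sigma)|/\nu_x$, and put $\mu_x=2p_x-1$. There are $\prod_x(\nu_x+1)\le(L+1)^{3m}$ groups. Fix one, and apply Lemma 2 for each $x$. The product of the factors $p^{p\nu}q^{q\nu}$ is the probability of $\sigma$ when all copies are chosen independently, those of $x$ with mean $\mu_x$.

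Under this distribution the parity equations are independent, since they share no variables. A copy of $e$ is satisfied with probability $(1+b_e\mu_e)/2$, so it contributes the factor $\frac{16}{25}(1+\frac9{16}b_e\mu_e)$ to the mean of $\lambda^{v(\sigma)}$. The contribution of the group to $\mathbb EY$ is thus at most
$$(L+1)^{O(m)}\exp\Big(-\gamma\sum_x\nu_x(1-\mu_x^2)\Big)\Big(\frac{16}{25}\Big)^M\prod_e\Big(1+\frac9{16}b_e\mu_e\Big)^L. \tag{5}$$

For the first sum in (5) we have
$$\sum_x\nu_x(1-\mu_x^2)=L\sum_e\sum_{x\in e}(1-\mu_x^2)\ge L\sum_e(1-\mu_e^2). \tag{6}$$
For the product we use $\ln(1+u)\le u-u^2/2+u^3/3$, and apply (2) with $f=\mu$ and with $f=\mu^3$. Since $\frac9{16}+\frac13(\frac9{16})^3<1$ and $\frac12(\frac9{16})^2>\gamma$, this gives
$$\sum_e\ln\Big(1+\frac9{16}b_e\mu_e\Big)\le2\varepsilon m-\gamma\sum_e\mu_e^2. \tag{7}$$

When (6) and (7) are substituted into (5), the terms $\mu_e^2$ cancel. Summing over the groups,
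$$\mathbb EY\le\exp\Big(-M\Big(\ln\frac{25}{16}+\gamma-2\varepsilon-O\Big(\frac{\ln L}L\Big)\Big)\Big).$$
Now $\ln\frac{25}{16}+\gamma>0.52267$, whereas $0.41\ln(1/\lambda)<0.52192$. By (4) and Markov's inequality, for large $L$ the probability that $\operatorname{unsat}(I)<0.41M$ is at most $e^{-M/2000}\le\frac16$, as required. □

**Theorem 4.** *Fix $g$ and $0<\varepsilon\le\min(1/g,10^{-4})$. A source can be transformed in deterministic polynomial time into a $g$-sparse system $I$ with $N=\frac{21}2M$, such that $\operatorname{unsat}(I)\le M/g$ in the Yes case and $\operatorname{unsat}(I)\ge(\frac12-\frac1g)M$ in the No case.*

*Proof.* Again repeat each equation $L$ times, for a large even constant $L$. Counting as above, a random wheel has $O_g(1)$ cycles of length at most $2g$ in expectation. So for each $x$ there is a wheel with $Ld_x$ contacts that has $O_g(1)$ such cycles and the property in Theorem 2. It has constant size and can be found by exhaustive search.

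Contract the cycle edges $\{2i-1,2i\}$. Regard the resulting nodes as variables and the remaining edges as equalities. A node containing a contact has degree three, and every other node has degree four. There are $\frac72$ variables per contact, so $N=\frac{21}2M$.

Add the $M$ parity equations one at a time, each on an unused contact from each of its three wheels. Choose these contacts at pairwise distance greater than $g$ in the current graph, if possible. This can fail only when one of the three wheels has fewer than $2\cdot4^{g+1}$ unused contacts, so it fails $O_g(m)$ times. Each failure creates $O_g(1)$ cycles of length at most $g$, and the other steps create none. Hence $I$ is $g$-sparse for large $L$.

The Yes case is as before. In the No case, take any assignment and reset each wheel to the majority value of its contacts. By Theorem 2, the number of contacts changed is at most the number of equalities repaired. So the number of violated equations does not increase, and afterwards it is at least $(\frac12-\varepsilon)M$. □

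## 3. A reduction to $2EC(G,\Omega)$ for cubic 3-edge-connected graphs

In this section we encode a system by a cubic graph with obliged edges. We use three gadgets. Each node of degree two in a gadget will receive one *outside edge*, and is either a *port* or an *anchor*. A *cover* of a gadget is a set of disjoint paths containing all of its nodes.

The *variable gadget* consists of the paths $u_1u_2u_3$ and $v_1v_2v_3$ and the three edges $u_iv_i$. The edges $u_1v_1$ and $u_3v_3$ are obliged. The ports $u_1,v_3$ are *positive* and the ports $v_1,u_3$ are *negative*. We use the two covers
$$u_1v_1v_2u_2u_3v_3\qquad\text{and}\qquad v_1u_1u_2v_2v_3u_3. \tag{8}$$

The *even gadget* is the 5-cycle $t_1t_2t_3\,o\,o'$, with anchors $o$ and $o'$. The *odd gadget* is the union of the paths $c\,o\,c'$, $c\,t_1c'$ and $c\,t_2t_3c'$, with anchor $o$. Both have ports $t_1,t_2,t_3$. For every set of ports of the appropriate parity, Table 2 gives a cover whose path ends are exactly those ports and the anchors.

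**Table 2.** Covers of the parity gadgets.

| Ports | Even gadget | Ports | Odd gadget |
|---|---|---|---|
| none | $o't_1t_2t_3o$ | $t_1$ | $o\,c\,t_2t_3c't_1$ |
| $t_1,t_2$ | $t_1o'$ and $t_2t_3o$ | $t_2$ | $o\,c\,t_1c't_3t_2$ |
| $t_2,t_3$ | $t_2t_1o'$ and $t_3o$ | $t_3$ | $o\,c't_1c\,t_2t_3$ |
| $t_1,t_3$ | $t_1t_2t_3$ and $oo'$ | $t_1,t_2,t_3$ | $o\,c\,t_2$ and $t_1c't_3$ |

**Lemma 3.** *Suppose a cubic graph on more than six nodes contains a variable gadget, and let $H$ be a connected spanning subgraph containing the gadget's obliged edges. If all six nodes of the gadget have degree two in $H$, then $H$ uses outside edges at exactly the positive ports or at exactly the negative ports.*

*Proof.* If $u_2v_2\notin H$, then $u_1u_2u_3v_3v_2v_1$ is a cycle of $H$, and hence a component, which is impossible. So $u_2v_2\in H$, and each of $u_2,v_2$ has one further edge in $H$. If both lead to the same obliged edge, then $H$ has a 4-cycle as a component. Therefore the gadget edges in $H$ form one of the paths (8). □

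We now describe the reduction. The parameter $w$ is the number of nodes that each obliged edge will cost in Section 4.

**Construction $G(I)$:**
Input: A $g$-sparse system $I$ with $g\ge121$ and $N\le11M$, and $w\in\{0,1,4,10\}$.
Output: A cubic graph $G$ on $n$ nodes and a matching $\Omega$.

1. Identify all parity nodes of $\Gamma(I)$, so that every degree is even. Sign the edges alternately $+1$ and $-1$ along an Euler tour of each component, starting at the identified node if it is present. The other components are 4-regular, so they have an even number of edges. Thus every variable receives two occurrences of each sign.

2. Take a variable gadget for each variable, and assign its occurrences bijectively to ports of the same sign. For a parity equation with right side $b$ and signs $s_1,s_2,s_3$, take an odd gadget if $bs_1s_2s_3=1$, and an even gadget otherwise. Join the ports as prescribed by $\Gamma(I)$.

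3. Start with $\Gamma'=\Gamma(I)$. While two unused anchors lie in gadgets at distance greater than $g$ in $\Gamma'$, join them by an obliged edge, and add this edge to $\Gamma'$. Join the remaining anchors to a new node $h$.

4. For $j=0,1,2$ in turn, find the inclusion-minimal nonempty sets $X$ with $h\notin X$ and $|\delta(X)|=j$. In each, subdivide an edge with both ends in $X$, and join the new node to $h$. A subdivided edge ceases to be obliged.

5. Replace $h$ by a prism with $\deg(h)$ spokes. Subdivide each spoke, and attach one former edge of $h$ to each subdividing node.

Reversing all signs in Step 1 exchanges the even and odd gadgets. We run the construction for both signings and keep the output with the smaller value of $n+w|\Omega|$.

We call a gadget *damaged* if one of its anchors was joined to $h$, or if an edge incident with it was subdivided.

**Lemma 4.** *The construction takes polynomial time, and $G$ is 3-edge-connected. There are $O(M/g)$ damaged gadgets and $O(M/g)$ nodes outside the gadgets. Moreover,*
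$$n+w|\Omega|\le(6+2w)N+\Big(\frac{11}2+\frac{3w}4\Big)M+O(M/g). \tag{9}$$

*Proof.* Step 3 creates no cycle of length at most $g$ in $\Gamma'$. Since $\Gamma'$ has $O(M)$ edges,
$$\text{every family of edge-disjoint cycles in }\Gamma'\text{ has }O(M/g)\text{ members.} \tag{10}$$
Also, $\Gamma'$ has maximum degree at most five, so at most $2\cdot5^{g+1}\le M/g$ anchors are joined to $h$.

Every nonempty subset of a gadget is left by at least three edges, counting each outside edge as leaving. This holds because the gadgets are triangle-free and have at most six nodes and seven edges.

Now let $X$ be a nonempty set of gadget nodes that meets $i$ gadgets. If the outside edges with both ends in $X$ form a forest in $\Gamma'$, then after Step 3 we have $|\delta(X)|\ge3i-2(i-1)\ge3$. So if $|\delta(X)|\le2$, then $X$ contains the edges of a cycle of $\Gamma'$.

The same applies to the gadget nodes of any nonempty $X\not\ni h$ with $|\delta(X)|\le2$ during Step 4. Indeed, $X$ cannot consist only of subdividing nodes, since these have degree three and induce paths. Undoing Step 4 does not increase the cut. In particular, the edge needed in Step 4 exists.

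Suppose that at the start of round $j$, every nonempty set avoiding $h$ has cut size at least $j$. By submodularity, the minimal sets with cut size $j$ are disjoint, and they can be found by maximum flow computations. By (10) there are $O(M/g)$ of them. Any set avoiding $h$ with cut size $j$ contains both ends of an edge subdivided in this round. Its cut therefore grows, on whichever side the new node is placed. So all cuts have size at least $j+1$ after the round, and at least three after Step 4.

After Step 5, a cut that separates two original nodes of the prism has size at least three. For any other cut, let $X$ be the side avoiding these nodes. If $X$ consists only of midpoints of spokes, then $|\delta(X)|\ge3$. Otherwise, removing the midpoints from $X$ does not increase the cut, and gives a cut that was present after Step 4. Hence $G$ is 3-edge-connected.

Finally, a variable gadget contributes at most $6+2w$ to $n+w|\Omega|$. An even gadget contributes at most $5+w$, and an odd gadget at most $6+w/2$. Averaging over the two signings gives (9). □

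**Theorem 5.** *The output of Construction $G(I)$ satisfies:*

*(a) $OPT(G,\Omega)\ge n+\frac12\operatorname{unsat}(I)-O(M/g)$;*

*(b) if $\operatorname{unsat}(I)\le M/g$, then $OPT(G,\Omega)\le n+O(M/\sqrt g)$.*

*Proof.* Given an assignment, call an occurrence *active* if its sign equals the value of its variable. An equality holds exactly when both or neither of its occurrences are active. By Step 2, a parity equation holds exactly when its number of active occurrences has the parity of its gadget.

**Part (a).** Let $H=(V,J)$ be a feasible solution. The *excess* of a gadget is its number of nodes of degree three in $H$. The excesses sum to at most $2(|J|-n)$. Each has the same parity as the number of nodes of the gadget whose outside edge is in $J$.

Call a port of a variable gadget *wrong* if it is active and its outside edge is not in $J$, or if it is inactive and its outside edge is in $J$. For each undamaged variable gadget, we can choose the value of the variable so that the number of wrong ports is at most the excess. For excess zero this is Lemma 3. Otherwise, note that the numbers of wrong ports for the two values sum to four, and that both are odd when the excess is one. Give the remaining variables arbitrary values.

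Consider a violated equation that involves no damaged gadget and no wrong port. It cannot be an equality. So it is a parity equation, and the number of ports used in its gadget has the wrong parity. As the anchor edges are in $J$, this gadget has odd excess.

Each wrong port belongs to one equation, and each damaged gadget is involved in at most four. Hence $\operatorname{unsat}(I)\le2(|J|-n)+O(M/g)$, which proves (a).

**Part (b).** Fix an assignment violating at most $M/g$ equations. Call a gadget *bad* if it is damaged or involved in a violated equation, and *good* otherwise. In each good gadget take the cover from (8) or Table 2 that corresponds to the active occurrences, together with the outside edges at the path ends. Also take every edge incident with a bad gadget or with a node outside the gadgets.

The resulting spanning subgraph $H$ contains $\Omega$ and has minimum degree at least two. Two good gadgets agree on every edge between them, so $H$ has $n+O(M/g)$ edges.

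Next we break up the long paths of degree-two nodes. Let $k=\lceil\sqrt g\rceil\ge11$, and choose a maximal family of disjoint $k$-node paths of $H$ whose nodes all have degree two. Process these paths in turn. If a path still has only degree-two nodes, then it contains the whole cover path $P$ through its middle node. Since $G$ is 3-edge-connected, some edge of $\delta(V(P))$ is not in $H$, and we add one such edge.

Before this addition, $P$ was a component of the graph formed by the gadget edges in $H$. So the edges of $H$ belonging to each good gadget still form a forest. In total we add at most $n/k=O(M/\sqrt g)$ edges. Afterwards every path of degree-two nodes has fewer than $3k$ nodes, since a path with $3k$ nodes would contain a member of the maximal family.

Let $\kappa$ be the largest number of node-disjoint cycles in $H$. A cycle that visits only good gadgets must use outside edges, and these contain a cycle of $\Gamma'$. Every other cycle meets one of the $O(M/g)$ nodes not in good gadgets. So (10) gives $\kappa=O(M/g)$.

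Contract the 2-edge-connected components of $H$ to obtain a forest. At most $\kappa$ of its nodes come from components containing a cycle, and these include all nodes of degree at most one. Hence at most $\kappa$ nodes have degree at least three. The remaining nodes lie on at most $2\kappa$ paths of degree-two nodes of $H$. Thus $H$ has $O(k\kappa)=O(M/\sqrt g)$ 2-edge-connected components.

Contracting the same components in $G$ gives a 2-edge-connected multigraph. By an ear decomposition, it has a 2-edge-connected spanning subgraph with at most twice as many edges as nodes. Adding those edges to $H$ gives a feasible solution with $n+O(M/\sqrt g)$ edges, as required. □

## 4. Lower bounds for $2EC(G)$ for subcubic bridgeless graphs

In this section we remove the obliged edges and complete the proof of the bounds.

**Lemma 5.** *Let $G$ be a simple cubic 3-edge-connected graph and let $\Omega$ be a matching. For $w\in\{1,4,10\}$, one can construct in polynomial time a simple graph $G_w$ with*
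$$OPT(G_w)=OPT(G,\Omega)+w|\Omega|.$$
*The graph $G_1$ is subcubic and bridgeless, $G_4$ is cubic and bridgeless, and $G_{10}$ is cubic and 3-edge-connected.*

*Proof.* For $G_1$, subdivide each obliged edge once. For $G_4$, replace each obliged edge $uv$ by a path $u\,z_1z_2z_3z_4\,v$ with chords $z_1z_3$ and $z_2z_4$. In both cases the $w$ new nodes are separated from the rest by a 2-edge cut. A solution must use both edges of this cut and connect the new nodes to each other, and the path does so with the fewest edges.

For $G_{10}$, take the prism with cycles $a_0\dots a_4$ and $b_0\dots b_4$ and spokes $a_ib_i$. Let $F$ be obtained by deleting $a_2b_2$ and subdividing $a_0b_0$ with a node $z$. For each $e\in\Omega$, replace one end of $e$ by a copy of $F$, attaching $e$ to $z$ and the other two edges to $a_2$ and $b_2$.

Joining a new node to $z,a_2,b_2$ turns $F$ into the prism with two edges subdivided and the two new nodes joined. That graph is cubic and 3-edge-connected, so the replacement preserves 3-edge-connectivity.

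The graph $F$ has the Hamilton path $z\,a_0a_4b_4b_0b_1a_1a_2a_3b_3b_2$, and by symmetry one from $z$ to $a_2$. Using these paths, any solution for $2EC(G,\Omega)$ extends to a subdivision of itself that spans $G_{10}$ and has $10|\Omega|$ more edges.

For the converse, we first note that $F$ has no Hamilton path from $a_2$ to $b_2$. Such a path would give a Hamilton cycle of the prism through spokes 0 and 2. A Hamilton cycle with exactly two spokes uses consecutive ones. One with exactly four spokes cannot exist, since omitting only spoke $i$ forces a 6-cycle on the indices $i-1,i,i+1$.

Now take a solution for $G_{10}$. Only three edges leave a copy of $F$, so the solution is connected inside it and has at least ten edges there. If it omits $e$, it has at least eleven, since ten would form a Hamilton path from $a_2$ to $b_2$. Contracting the copies and adding the omitted obliged edges gives a solution for $2EC(G,\Omega)$ with at least $10|\Omega|$ fewer edges. □

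**Theorem 6.** *Consider any row of Table 1 and a constant $\rho$. If the optimal value can be approximated within $\rho$ in polynomial time, then P = NP when $\rho$ is below the entry in the third column, and NP = RP when $\rho$ is below the entry in the fourth column.*

*Proof.* Let $w=1,4,10,0$ for the four rows, respectively, and let $g$ be a large constant. Transform a source by Theorem 3 or Theorem 4, and apply Construction $G(I)$. Its output is simple, being cubic and 3-edge-connected with more than two nodes. If $w>0$, apply Lemma 5.

Put $n_w=n+w|\Omega|$. By (9), $n_w\le AM+O(M/g)$, where
$$A=(6+2w)\frac NM+\frac{11}2+\frac{3w}4.$$
Let $D=0.41$ if Theorem 3 was used, and $D=\frac12$ if Theorem 4 was used. By Theorem 5, the optimal value is at most $n_w+O(M/\sqrt g)$ in the Yes case, and at least $n_w+DM/2-O(M/g)$ in the No case. With Theorem 3, this holds with probability at least $\frac23$. Hence any constant ratio below $1+D/(2A)$ distinguishes the two cases, once $g$ is large enough.

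With Theorem 4 we have $2A/D=274+87w$. For the four rows this equals $361$, $622$, $1144$ and $274$. Theorem 1 then gives P = NP.

With Theorem 3 we have $2A/D=(47+13.5w)/0.41$. For the four rows this is less than $148$, $247$, $444$ and $115$. Theorem 1 then gives NP $\subseteq$ BPP, which implies NP = RP. □

A cut node of a bridgeless graph has degree at least four. So for simple subcubic graphs, 2-edge-connectivity and 2-node-connectivity coincide. We thus obtain the following two corollaries of Theorem 6.

**Corollary 1.** *For $2EC(G)$ on subcubic bridgeless graphs, no polynomial-time algorithm has a constant ratio below $\frac{149}{148}$ unless NP = RP, or below $\frac{362}{361}$ unless P = NP.*

**Corollary 2.** *The bounds in the first three rows of Table 1 also hold, under the same assumptions, for the minimum size 2-node-connected spanning subgraph problem.*
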